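# A short proof that large sets of well predictable sequences are invisible to stationary sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A gambler bets on the successive letters of a binary sequence. B. Ryabko's theorem states that for every $\alpha\in[0,1]$ there is a set of Hausdorff dimension $\alpha$ which has measure zero for all stationary ergodic sources, and on which an algorithmic gambler's capital grows with exponent at least $1-\alpha$. We prove this theorem directly from the definitions, without entropy, typical sequences or the ergodic theorem. The set is given by an explicit pattern, and the gambler either stakes everything on one letter or divides his capital equally. One algorithm serves all $\alpha$, computable or not, and the set has measure zero for all stationary sources, ergodic or not.

## 1 Introduction

We consider prediction in the form of Kelly's game [6]. Let $A=\{0,1\}$, and let a sequence $x=x_1x_2\ldots\in A^\infty$ be revealed one letter at a time. A gambler starts with capital $V_0=1$. Before $x_t$ appears, his method $\gamma$ puts a share $P_\gamma(a/x_1\ldots x_{t-1})\ge 0$ of the capital on each letter $a$, the two shares summing to 1. The stake on $x_t$ is doubled and the other stake is lost. The capital and its exponent of growth are therefore

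$$V_t=\prod_{i=1}^t 2P_\gamma(x_i/x_1\ldots x_{i-1}),\qquad L_\gamma(x_1\ldots x_t)=\frac{\log_2 V_t}{t}.$$

We shall need only two kinds of move. The gambler may *pass*, that is, put one half on each letter, which leaves his capital unchanged. Or he may stake everything on one letter, which doubles his capital if he is right.

Ryabko [7, Theorem 3] showed that the model of a stationary ergodic source overlooks many sequences on which an algorithm wins this game. They form sets of large Hausdorff dimension which are *invisible*, that is, of measure zero for every such source. A related question about data compression is studied by Hojo, Ryabko and Suzuki [5].

The proof in [7], the only proof of this theorem known to us, chooses a probability $\pi$ with Shannon entropy $\alpha$ and splices typical sequences of the Bernoulli sources with parameters $\pi$ and $1-\pi$. It relies on the theorem that the dimension of the set of typical sequences equals the entropy [3], on a transfer of this dimension to the spliced set, on the growth rate of proportional betting, and on the ergodic theorem. It also needs a supplement in two cases. For $\alpha=1$ the two sources coincide, and the spliced set has measure 1 for the fair coin. For noncomputable $\alpha$ the proposed stake $\pi$ is not computable.

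The proof below uses none of these tools and includes both cases. We prescribe the letters at some positions and leave the others free. The capital and the dimension are then both found by counting free positions. Invisibility holds because no sequence begins with two of the words $01,001,0001,\ldots$

The ingredients have well-known precedents. The closest is the dilution of a sequence by runs of zeros, which Lutz [8, Section 4] and Athreya, Hitchcock, Lutz and Mayordomo [1, Section 6] use to obtain individual sequences of given effective dimension. Our calculation of the dimension is the standard mass distribution argument for sets defined by digit restrictions [4, Chapter 1], and we give it in full. Writing information on a sparse set of positions is a common device in computability theory, and our invisibility argument is akin to the proof of Poincaré's recurrence theorem. The contribution of this note is a pattern which yields all three assertions of Ryabko's theorem at once.

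Section 2 describes the method and the sets, and Section 3 states the results. The proofs are in the Appendix.

## 2 A method which does not depend on $\alpha$

Cut the positions $1,2,3,\ldots$ into blocks at the perfect squares. The $n$-th block consists of position $n^2$ and the $2n$ positions after it.

**The method $\gamma$.** At position $n^2$ the gambler passes. He then computes

$$k=x_1+x_4+x_9+\cdots+x_{n^2}.$$

He stakes everything on 0 at each of the next $k$ positions, and everything on 1 at each of the $k$ positions after those. He passes for the rest of the block.

Since $0\le k\le n$, this rule is defined for every sequence, and it is plainly an algorithm.

**The sets $W_\alpha$.** Given $\alpha\in[0,1]$, put, for $n\ge0$,

$$k_n=\lfloor(1-\alpha)n\rfloor\ \text{ if }\alpha<1,\qquad k_n=\lfloor\sqrt n\rfloor\ \text{ if }\alpha=1.$$

All that matters about these integers is that $k_0=0$ and

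$$e_n:=k_n-k_{n-1}\in\{0,1\},\qquad k_n\to\infty,\qquad k_n/n\to1-\alpha. \tag{1}$$

Consider the infinite pattern whose $n$-th block, $n\geq 1$, is

$$e_n\,0^{k_n}\,1^{k_n}\,{*}^{\,2(n-k_n)}, \tag{2}$$

where an exponent denotes repetition. Let $W_\alpha$ be the set of all sequences obtained by replacing each star with an arbitrary letter. It is a closed subset of $A^\infty$.

For example, if $\alpha=1/2$, then $k_1,k_2,k_3,k_4=0,1,1,2$, and the pattern begins

$$\underline{0}\,{*}{*}\quad\underline{1}\,01\,{*}{*}\quad\underline{0}\,01\,{*}{*}{*}{*}\quad\underline{1}\,0011\,{*}{*}{*}{*}\quad\ldots$$

The gambler passes at the underlined letters and at the stars. He doubles his capital at the other eight positions, so $V_{24}=2^8$. He does not need to know $\alpha$, because the underlined letters tell him when the runs become longer.

## 3 The invisible sets

For a word $u$, let $[u]$ be the set of sequences that begin with $u$. A probability measure $\mu$ on $A^\infty$ is *stationary* if, for every word $u$ and every position, the probability that $u$ occurs starting at that position is $\mu[u]$. It is also *ergodic* if every shift-invariant Borel set has measure 0 or 1.

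A sequence is *$\mu$-typical* if each word $u$ occurs in it with limiting frequency $\mu[u]$. As in [7], let $T^*$ consist of the sequences which are typical for no stationary ergodic measure. This set is invisible, since by the ergodic theorem [3] almost every output of a stationary ergodic source is typical for it. Ryabko deduces from his construction that $T^*$ nevertheless has full dimension [7, Theorem 2]; more general results of this kind are due to Barreira and Schmeling [2]. Our sets serve this purpose too.

**Theorem 1.** *If $0\le\alpha<1$, then $W_\alpha\subset T^*$. Consequently $\dim_H(T^*)=1$.*

The main result, which does not depend on Theorem 1, says that the sets $W_\alpha$ are at once predictable, large and invisible.

**Theorem 2.** *Let $\gamma$ be the algorithm of Section 2. For every real $\alpha\in[0,1]$,*

*i) $\lim_{t\to\infty}L_\gamma(x_1\ldots x_t)=1-\alpha$ for all $x\in W_\alpha$;*

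*ii) $\dim_H(W_\alpha)=\alpha$;*

*iii) $\mu(W_\alpha)=0$ for every stationary probability measure $\mu$.*

This contains Theorem 3 of [7], in which the method may depend on $\alpha$, the limit is only required to be at least $1-\alpha$, and $\mu$ is assumed to be ergodic.

## 4 Appendix

**The definition of the Hausdorff dimension.** A set $S$ of words is an *$N$-cover* of $Y\subset A^\infty$ if all its words have length at least $N$ and $Y\subset\bigcup_{\sigma\in S}[\sigma]$. Writing $|\sigma|$ for the length of $\sigma$, put

$$l^{(s)}(Y)=\lim_{N\to\infty}\ \inf_S\ \sum_{\sigma\in S}2^{-s|\sigma|},\qquad \dim_H(Y)=\inf\{s\ge0:\ l^{(s)}(Y)=0\},$$

where $S$ ranges over the $N$-covers of $Y$.

**Proof of Theorem 2.** Let $f(t)$ be the number of stars among the first $t$ symbols of the pattern. By (1), the $j$-th block has $2(j-k_j)=2\alpha j+o(j)$ stars. Hence, with $n=\lfloor\sqrt t\rfloor$,

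$$f(t)=\sum_{j<n}2(j-k_j)+O(n)=\alpha t+o(t). \tag{3}$$

i) For $x\in W_\alpha$, the number which the gambler computes in the $n$-th block is $e_1+\cdots+e_n=k_n$. So he passes at the square positions and at the stars, and doubles his capital everywhere else. By (3),

$$\log_2V_t=t-\lfloor\sqrt t\rfloor-f(t)=(1-\alpha)t+o(t).$$

ii) The sequences in $W_\alpha$ have exactly $2^{f(t)}$ different prefixes of length $t$, and these form a $t$-cover. If $s>\alpha$, then $2^{f(t)}2^{-st}\to0$ by (3), so $l^{(s)}(W_\alpha)=0$.

Now let $0\le s<\alpha$. Fill in the stars by independent tosses of a fair coin, and let $\nu$ be the distribution of the resulting sequence. By (3), every sufficiently long word $\sigma$ satisfies $\nu[\sigma]\le2^{-f(|\sigma|)}\le2^{-s|\sigma|}$. So for large $N$ and every $N$-cover $S$ of $W_\alpha$,

$$\sum_{\sigma\in S}2^{-s|\sigma|}\ \ge\ \sum_{\sigma\in S}\nu[\sigma]\ \ge\ \nu(W_\alpha)=1.$$

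Thus $l^{(s)}(W_\alpha)\ge1$. Together the two bounds give $\dim_H(W_\alpha)=\alpha$.

iii) By (1), each integer $k\ge1$ equals some $k_n$. By (2), every sequence in $W_\alpha$ then has the word $0^k1$ starting at position $n^2+1$. Stationarity gives

$$\mu(W_\alpha)\le\mu[0^k1]\qquad\text{for all }k\ge1.$$

The sets $[0^k1]$ are pairwise disjoint, so their measures tend to 0. Hence $\mu(W_\alpha)=0$. ∎

**Proof of Theorem 1.** Let $\alpha<1$, and suppose that $x\in W_\alpha$ is typical for a stationary measure $\mu$. Fix $r\ge1$. Each of the words $0^r$ and $1^r$ occurs among the first $n^2$ letters of $x$ at least

$$\sum_{j<n}(k_j-r)=\frac{1-\alpha}{2}\,n^2+o(n^2)$$

times. Hence $\mu[0^r]$ and $\mu[1^r]$ are both at least $(1-\alpha)/2$. Letting $r\to\infty$, we see that each of the sequences $000\ldots$ and $111\ldots$ has positive measure. The set of sequences with finitely many ones is shift-invariant, and it contains the first of them but not the second. So $\mu$ is not ergodic, which proves $W_\alpha\subset T^*$.

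By Theorem 2 ii), $\dim_H(T^*)\ge\alpha$ for every $\alpha<1$. Covering by all $2^t$ words of length $t$ gives $\dim_H(T^*)\le1$. ∎
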